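\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{caption}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Query}{\mathfrak{Q}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Nulls}{\mathsf{Nulls}}
\newcommand{\Tuple}[1]{\langle #1\rangle}
\newcommand{\pp}{\mathtt{p}}
\newcommand{\Goal}{\mathtt{Goal}}
\newcommand{\NEq}{\mathtt{NEq}}
\newcommand{\Nil}{\mathtt{Nil}}
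\newcommand{\List}{\mathtt{List}}
\newcommand{\El}{\mathtt{El}}
\newcommand{\Cons}{\mathtt{Cons}}
\newcommand{\Back}{\mathtt{Back}}
\newcommand{\St}[1]{\mathtt{St}_{#1}}
\newcommand{\Root}{\mathtt{Root}}
\newcommand{\Anc}{\mathtt{Anc}}
\newcommand{\Dom}{\mathtt{Dom}}
\newcommand{\Mrg}{\mathtt{Mrg}}

\title{A Short Proof that Chase-Terminating Existential Rules\\
Capture the Homomorphism-Closed Decidable Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean query can be expressed by existential rules with a universally terminating standard chase if and only if it is decidable and closed under homomorphisms.
Bourgaux, Carral, Kr\"otzsch, Rudolph, and Thomazo proved this by simulating a Turing machine with disjunctive rules, which they then transformed twice.
In this paper, we give a short proof that needs no disjunction, no guessed order, and no tape encoding.
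We first assume that inequality is part of the input, and run a counter machine on lists of database elements.
We then remove this assumption by treating two elements as different whenever merging them makes the query true.
All fair chase sequences of the resulting rules are finite, even on databases that contain facts over the auxiliary predicates.
\end{abstract}

\section{Introduction}

A basic way of understanding a query language is to describe the queries it can express without referring to its syntax.
For \emph{existential rules}, or \emph{tuple-generating dependencies}, two such descriptions are known.
Arbitrary rule sets express exactly the recursively enumerable Boolean queries that are closed under homomorphisms \citep{RT15}.
Rule sets on which the \emph{standard chase} \citep{FKMP05} always terminates are covered by the main theorem of \citet[Theorem~20]{BCKRT21}:

\smallskip
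\noindent\emph{A query is expressed by a chase-terminating set of existential rules if and only if it is decidable and closed under homomorphisms.}
\smallskip

The hard direction is to find rules for a given query.
Rules cannot tell that two elements differ or that a fact is absent, so they cannot simply write the database on the tape of a Turing machine.
The original proof, which is the only one we are aware of, therefore uses disjunctive rules to guess an equality relation, a linear order, and a completion of the database.
It extracts successor relations, gives binary names to elements, assembles tapes, and simulates the machine.
One transformation of the rules then stops the chase after inconsistent guesses, and another removes the disjunctions.
This takes more than sixty rule schemes and a long appendix.

In this paper, we prove the theorem with nineteen rule schemes, in two independent steps.
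In the first step (Sections~\ref{sec_neq} and~\ref{sec_term}), inequality is supplied as an input relation.
A database with $n$ elements satisfies a homomorphism-closed query exactly if some database with at most $n$ elements satisfies the query and maps into it.
A counter machine can compute these finitely many candidates without seeing the input, and can verify a match by positive tests alone.
Inequality serves only to limit the size of the candidates.
In the second step (Section~\ref{sec_remove}), we let the rules derive inequality by the following principle:

\smallskip
\noindent\emph{Two elements may be treated as different if merging them makes the query true.}
\smallskip

\noindent If the query is false, this never separates an element from itself.
If the query is true, it separates all distinct elements, by induction on the size of the database.

Several ingredients come from earlier work.
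Letting each element of a chain run its own computation, and extending the chain only when this computation reaches the far end, is an idea of \citet{GM14}, recently reused by \citet{LM26}.
We use a small version of the ``emergency brake'' of \citet{KMR19}, as well as their terminating construction of sets.
Running a copy of a rule set in each of the resulting ``worlds'' is taken from \citet{BCKRT21}, who also exploit that wrongly identifying elements is harmless for homomorphism-closed queries.
Inequality was eliminated from homomorphism-closed Datalog queries by \citet{FV03}, and reading ``not $\varphi$'' as ``$\varphi$ implies the goal'' is familiar from proof theory \citep{Fri78}.
Our contribution is the two-step argument outlined above.
We prove all that we need about these ingredients, and rely only on K\"onig's Lemma and on textbook properties of the chase and of counter machines.

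The termination lemmas of \citet[Lemmas~17 and~18]{BCKRT21} are stated for databases over the input predicates.
We show termination for arbitrary databases, as their definition of chase termination asks.
This stronger property is also what makes our two steps easy to combine.

\section{Preliminaries}\label{sec_prelims}

We work in the setting of \citet{BCKRT21}, restricted to rules without disjunction.

\paragraph*{Databases and Rules}
A \emph{fact} is an expression $\pp(\vec a)$, where $\pp$ is a predicate of some arity $r\geq 0$ and $\vec a$ consists of $r$ elements of a countably infinite set $\Nulls$.
An \emph{interpretation} is a set of facts, and it is a \emph{database} if it is finite.
A \emph{homomorphism} $\cI\to\cJ$ is a mapping of nulls that sends each fact of $\cI$ to a fact of $\cJ$.

An \emph{(existential) rule} has the form $\beta\to\exists\vec y.\eta$.
Its \emph{body} $\beta$, which may be empty, and its \emph{head} $\eta$ are conjunctions of atoms over variables, and $\vec y$ lists the variables of $\eta$ that are not in $\beta$.
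Rule sets are finite.
A \emph{trigger} is a rule together with a mapping $\sigma$ from its body variables to nulls.
It is \emph{applicable} to $\cI$ if $\sigma(\beta)\subseteq\cI$ and no extension of $\sigma$ to $\vec y$ maps $\eta$ into $\cI$.
Applying it adds $\sigma(\eta)$, with fresh nulls for $\vec y$.
An interpretation \emph{satisfies} a rule set $\Sigma$ if no trigger with a rule from $\Sigma$ is applicable to it.

\paragraph*{The Chase}
A \emph{chase sequence} for $\Sigma$ and a database $\cB$ is a finite or infinite sequence of databases that starts with $\cB$, applies one applicable trigger in each step, and is \emph{fair}: its union, called the \emph{result}, satisfies $\Sigma$.
The set $\Sigma$ is \emph{chase-terminating} if all its chase sequences are finite, for all databases over arbitrary predicates.
Since each step adds a fact, an infinite chase sequence must create infinitely many nulls.
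The following is standard \citep{FKMP05,DNR08}.

\begin{fact}\label{fact_chase}
For every rule set $\Sigma$ and database $\cB$, some chase sequence can be computed step by step.
If $\cI$ is the result of any chase sequence for $\Sigma$ and $\cB$, and $\cJ$ satisfies $\Sigma$, then every homomorphism $\cB\to\cJ$ extends to a homomorphism $\cI\to\cJ$.
\end{fact}

We reserve a nullary predicate $\Goal$, and write $\Sigma,\cB\models\Goal$ if $\Goal$ belongs to every interpretation that satisfies $\Sigma$ and contains $\cB$.
By Fact~\ref{fact_chase}, this holds iff $\Goal$ is in the result of some (equivalently, every) chase sequence.
For the same reason, nothing changes if ``contains $\cB$'' is replaced by ``contains a homomorphic image of $\cB$''.

\paragraph*{Queries}
Let $\Sch$ be a finite set of predicates with $\Goal\notin\Sch$.
A \emph{query} $\Query$ over $\Sch$ is an isomorphism-closed set of databases over $\Sch$.
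It is \emph{homomorphism-closed} if $\cD\in\Query$ and $\cD\to\cE$ imply $\cE\in\Query$ for all databases $\cD,\cE$ over $\Sch$.
It is \emph{decidable} if membership in $\Query$ can be decided from a list of the facts of a database.
A rule set $\Sigma$ \emph{expresses} $\Query$ if $\Query$ consists of exactly those databases $\cD$ over $\Sch$ with $\Sigma,\cD\models\Goal$.

All auxiliary predicates below are chosen outside $\Sch$.
One of them is the binary predicate $\NEq$.
We set $\Sch^{\neq}=\Sch\cup\{\NEq\}$ and, for a database $\cD$ over $\Sch$,
\[
\cD^{\neq}=\cD\cup\{\NEq(a,b)\mid a,b\text{ are distinct nulls of }\cD\}.
\]
Note that $\NEq$ has no built-in meaning, so other databases may contain facts $\NEq(a,a)$.

\section{On the Expressivity of Rules with Inequality}\label{sec_neq}

In this section and the next, we fix a decidable homomorphism-closed query $\Query$ over $\Sch$.
We construct a rule set $\cR$ (see Figure~\ref{fig_lists}) with the following property:

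\begin{theorem}\label{theo_neq}
For every database $\cD$ over $\Sch$, we have $\cD\in\Query$ iff $\cR,\cD^{\neq}\models\Goal$.
\end{theorem}

We first describe a counter machine for $\Query$, then give rules that run it on lists, and finally compare the chase with the runs of the machine.

\paragraph*{The Machine}
Our machine treats its counters as positions in an infinite sequence of nulls.

\begin{definition}\label{def_tester}
A \emph{tester} has finitely many states, among them $q_S$ and $q_A$, finitely many transitions $\Tuple{q,o,q'}$, and $k$ counters, where $k$ is at least the largest arity in $\Sch^{\neq}$.
An \emph{input} $\Tuple{\cB,\alpha}$ consists of a database $\cB$ and a sequence $\alpha:\Nat\to\Nulls$.
A \emph{configuration} $\Tuple{q,c_1,\ldots,c_k}$ consists of a state and $k$ natural numbers.
A transition $\Tuple{q,o,q'}$ leads from state $q$ to state $q'$ and performs the operation $o$, which is one of the following, for $1\leq i\leq k$ and $\pp\in\Sch^{\neq}$ of arity $r$:
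\begin{itemize}
\item $\mathit{inc}_i$ adds one to $c_i$;
\item $\mathit{dec}_i$ requires $c_i>0$ and subtracts one from $c_i$;
\item $\mathit{zero}_i$ requires $c_i=0$;
\item $\mathit{test}_\pp$ requires $\pp(\alpha(c_1),\ldots,\alpha(c_r))\in\cB$.
\end{itemize}
A \emph{run} is a finite sequence of configurations that starts with $\Tuple{q_S,0,\ldots,0}$ and follows transitions whose requirements hold.
The configurations in runs are \emph{reachable}.
The input is \emph{accepted} if some reachable configuration has state $q_A$.
\end{definition}

Testers are nondeterministic, and they cannot react to the absence of a fact: a failed test just blocks the transition.
The first three operations are those of ordinary counter machines.
Every total computable function on $\Nat$ is computed by a deterministic machine of this kind \citep{Min67}, and can thus be used as a subroutine.

\begin{lemma}\label{lem_tester}
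There are a tester $M$ and a function $f:\Nat\to\Nat$ with $f(n)>n$ such that, for all databases $\cD$ over $\Sch$, all inputs $\Tuple{\cB,\alpha}$, and all $n\geq 0$:
\begin{enumerate}
\item[(a)] If $M$ accepts $\Tuple{\cD^{\neq},\alpha}$, then $\cD\in\Query$.
\item[(b)] If $\cD\in\Query$ and $\alpha$ begins with a repetition-free enumeration of the nulls of $\cD$, then $M$ accepts $\Tuple{\cD^{\neq},\alpha}$.
\item[(c)] If $\NEq(\alpha(i),\alpha(j))\notin\cB$ for some $i<j\leq n$, then all counters stay below $f(n)$ in all runs on $\Tuple{\cB,\alpha}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The tester works in stages $\ell=0,1,2,\ldots$, and reserves its first counters for the positions to be tested.
In stage $\ell$, it does the following:
\begin{enumerate}
\item Test $\NEq(\alpha(i),\alpha(j))$ for all $i<j<\ell$.
\item Regarding numbers as nulls, compute the finite list of all databases in $\Query$ whose nulls are among $0,\ldots,\ell-1$. This is possible because $\Query$ is decidable.
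\item Either go to stage $\ell+1$, or choose a database $\cA$ from the list, test $\pp(\alpha(i_1),\ldots,\alpha(i_r))$ for every $\pp(i_1,\ldots,i_r)\in\cA$, and stop in state $q_A$.
\end{enumerate}
For (a), the final tests of an accepting run show that $\alpha$ gives a homomorphism from some $\cA\in\Query$ to $\cD$.
For (b), let $\ell$ be the number of nulls of $\cD$.
The $\NEq$-tests of stages $0,\ldots,\ell$ succeed, and in stage $\ell$ we can choose the copy of $\cD$ in which $\alpha(i)$ is renamed to $i$ for all $i<\ell$.

For (c), consider the machine that lets all tests succeed.
It does not depend on the input, and every run of $M$ is also one of its runs.
It can execute stages $0,\ldots,n+1$ in only finitely many ways, each of finite length.
Let $f(n)>n$ exceed all counter values that occur in them.
Under the assumption of (c), no run of $M$ gets past step~1 of stage $n+1$.
\end{proof}

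\begin{figure}[t]
\begin{align}
&\to\exists e,d.\,\Nil(e)\wedge\List(e)\wedge\El(d) \label{r_init}\\
\pp(\vec a)&\to\El(a_j) \label{r_el}\\
\St{q}(t,\vec x)\wedge\Nil(x_i)\wedge\El(a)&\to\Cons(a,a,t) \label{r_request}\\
\Cons(a,a,t)&\to\exists u.\,\Cons(u,a,t)\wedge\List(u) \label{r_grow}\\
\NEq(a,a)&\to\List(a) \label{r_brake}\\[2mm]
\List(t)&\to\St{q_S}(t,t,\ldots,t) \label{r_start}\\
\St{q}(t,\vec x)\wedge\Cons(x_i,a,y)&\to\St{q'}(t,\vec x[i\mapsto y])\wedge\Back(t,y,x_i) \label{r_inc}\\
\St{q}(t,\vec x)\wedge\Back(t,x_i,y)&\to\St{q'}(t,\vec x[i\mapsto y]) \label{r_dec}\\
\St{q}(x_i,\vec x)&\to\St{q'}(x_i,\vec x) \label{r_zero}\\
\textstyle\St{q}(t,\vec x)\wedge\pp(\vec a)\wedge\bigwedge_{j=1}^{r}\Cons(x_j,a_j,y_j)&\to\St{q'}(t,\vec x) \label{r_test}\\
\St{q_A}(t,\vec x)&\to\Goal \label{r_goal}
\end{align}
\caption{The rule set $\cR$. Here $\vec x=x_1,\ldots,x_k$; $\vec a=a_1,\ldots,a_r$ for $r$ the arity of $\pp$; and $\vec x[i\mapsto y]$ has $y$ in place of $x_i$.
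There is one rule \eqref{r_el} for each $\pp\in\Sch$ and $1\leq j\leq r$, and one rule \eqref{r_request} for each state $q$ and $1\leq i\leq k$.
Each transition $\Tuple{q,o,q'}$ of $M$ contributes rule \eqref{r_inc}, \eqref{r_dec}, \eqref{r_zero}, or \eqref{r_test}, according to whether $o$ is $\mathit{inc}_i$, $\mathit{dec}_i$, $\mathit{zero}_i$, or $\mathit{test}_\pp$.}
\label{fig_lists}
\end{figure}

\paragraph*{The Rules}
In Figure~\ref{fig_lists}, $\Cons(u,a,t)$ says that the list $u$ consists of the letter $a$ followed by the list $t$.
The empty list is marked by $\Nil$.
The available letters are marked by $\El$; they include a spare letter $d$ in case the database has no nulls.

Each list $t$ runs its own copy of $M$ by rules \eqref{r_start}--\eqref{r_goal}.
A counter with value $c$ points to the list that remains after dropping $c$ letters from $t$, and $\Back$ records increments so that they can be undone.
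When a counter reaches the empty list, $t$ is too short.
Rule \eqref{r_request} then requests its extension by each letter $a$, and rule \eqref{r_grow} provides it.
The request has the form $\Cons(a,a,t)$ so that it fulfils itself as soon as $\List(a)$ holds.
This makes rule \eqref{r_brake} an emergency brake, which matters only in Section~\ref{sec_term}.

\paragraph*{The Simulation}
Consider a chase sequence for $\cR$ and an \emph{arbitrary} database $\cB$, and let $\cI$ be its result.
A null of $\cI$ is \emph{new} if it was created by rule \eqref{r_grow}, and \emph{old} otherwise.
A new null $u$ is created with a fact $\Cons(u,a,t)$, and we call $a$ its \emph{letter} and $t$ its \emph{tail}.

\begin{lemma}\label{lem_shape}
(a) There are finitely many old nulls, and $\cI$ has the same facts over $\Sch^{\neq}$ as $\cB$.
(b) If $\cI$ contains $\El(a)$, $\Nil(a)$, or $\Cons(a,a,t)$, then $a$ is old.
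(c) Each new null is the first argument of exactly one $\Cons$-fact in $\cI$.
\end{lemma}
\begin{proof}
Rule \eqref{r_init} is applied at most once, and no head uses a predicate of $\Sch^{\neq}$.
This gives (a), and also (b) for $\El$ and $\Nil$, which are derived only by \eqref{r_init} and \eqref{r_el}.
A $\Cons$-fact that comes from $\cB$ or from \eqref{r_request} therefore has an old first argument.
Every other $\Cons$-fact is created by \eqref{r_grow} together with its first argument, which differs from the second.
This gives the rest of (b), and (c).
\end{proof}

A \emph{path} for $\alpha$ is a sequence of nulls $t_0,\ldots,t_m$, with $m\geq0$, such that $\cI$ contains $\List(t_0)$ and $\Cons(t_c,\alpha(c),t_{c+1})$ for all $c<m$.
Given a path, the \emph{code} of a configuration $\Tuple{q,c_1,\ldots,c_k}$ with $c_1,\ldots,c_k\leq m$ is the fact $\St{q}(t_0,t_{c_1},\ldots,t_{c_k})$.

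\begin{lemma}\label{lem_sim}
Let $t_0,\ldots,t_m$ be a path for $\alpha$, and consider $M$ on input $\Tuple{\cB,\alpha}$.
\begin{enumerate}
\item[(a)] If all counters stay below $m$ in a run, except possibly in its last configuration, then the code of this last configuration is in $\cI$.
\item[(b)] Assume that $t_0$ does not occur in $\cB$ and that $t_0,\ldots,t_{m-1}$ are new.
Assume also that (i) all counters stay below $m$ in all runs, or that (ii) no $\Cons$-fact in $\cI$ has first argument $t_m$.
Then every fact $\St{q}(t_0,\ldots)$ in $\cI$ is the code of a reachable configuration.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use induction along the run.
Rule \eqref{r_start} gives the first code.
For each transition, the body of its rule is matched by the current code, the $\Cons$-facts of the path, and $\cB$, except that a decrement from $c+1$ to $c$ needs $\Back(t_0,t_{c+1},t_c)$.
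But the same counter was raised from $c$ to $c+1$ earlier in the run, and the corresponding match of \eqref{r_inc} gives this fact.

(b) The nulls $t_0,\ldots,t_m$ are distinct, since by Lemma~\ref{lem_shape}(c) each $t_{c+1}$ is the tail of $t_c$ and thus existed before it.
We show the claim by induction along the chase sequence, together with the claim that each fact $\Back(t_0,\ldots)$ has the form $\Back(t_0,t_{c+1},t_c)$ with $c<m$.
The database $\cB$ has no facts with $t_0$, and \eqref{r_start} yields the code of the initial configuration.

Now let one of \eqref{r_inc}--\eqref{r_test} derive facts with first argument $t_0$.
Its $\St{q}$-atom is then matched to the code of a reachable configuration $\Tuple{q,c_1,\ldots,c_k}$.
If the match uses a fact $\Cons(t_{c_i},a,y)$, then $c_i<m$ by (i) or (ii), so $a=\alpha(c_i)$ and $y=t_{c_i+1}$ by Lemma~\ref{lem_shape}(c).
Hence \eqref{r_inc} increments $c_i$ and adds a $\Back$-fact of the required form, and \eqref{r_test} applies only if $\pp(\alpha(c_1),\ldots,\alpha(c_r))$ is in $\cI$, and thus in $\cB$.
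Since the nulls of the path are distinct, \eqref{r_dec} applies only with $c_i>0$ and $y=t_{c_i-1}$, and \eqref{r_zero} only with $c_i=0$.
In each case, the rule derives the code of a successor configuration.
\end{proof}

\paragraph*{Proving Theorem~\ref{theo_neq}}
Let $\cD$ be a database over $\Sch$, and take $\cB=\cD^{\neq}$ above.
Then rule \eqref{r_init} is applied exactly once, and we write $e$ and $d$ for the nulls it creates.
The theorem follows from the next two lemmas.

\begin{lemma}\label{lem_sound}
If $\Goal\in\cI$, then $\cD\in\Query$.
\end{lemma}
\begin{proof}
Rule \eqref{r_brake} is never applied, so $\List$ holds just for $e$ and the new nulls.
By induction along the chase sequence, $\List$ holds for the first argument of every $\St{q}$-fact and for the last argument of every $\Cons$-fact.
Since $\Goal\in\cI$, there is a fact $\St{q_A}(t_0,\ldots)\in\cI$.
Following tails from $t_0$ gives a path $t_0,\ldots,t_m$ for some $\alpha$, in which $t_0,\ldots,t_{m-1}$ are new and $t_m=e$.
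No $\Cons$-fact has first argument $e$, because $e$ is not new and $\El(e)\notin\cI$.
So $M$ accepts $\Tuple{\cD^{\neq},\alpha}$ by Lemma~\ref{lem_sim}(b), and $\cD\in\Query$ by Lemma~\ref{lem_tester}(a).
\end{proof}

\begin{lemma}\label{lem_complete}
If $\cD\in\Query$, then $\Goal\in\cI$.
\end{lemma}
\begin{proof}
Let $d_0,\ldots,d_{n-1}$ be the nulls of $\cD$; if there are none, let $n=1$ and $d_0=d$.
In both cases, $\cI$ contains all $\El(d_i)$.
For $m\geq0$, define the periodic sequence $\alpha_m(c)=d_{(c-m)\bmod n}$.
By Lemma~\ref{lem_tester}(b), $M$ has a run $\pi_m$ on $\Tuple{\cD^{\neq},\alpha_m}$ that ends in state $q_A$.
As $\alpha_m(0)=\alpha_m(n)$, its counters stay below $f(n)$ by Lemma~\ref{lem_tester}(c).
Hence there is a least $m^*$ such that the counters of $\pi_{m^*}$ stay below $m^*$.

We show that for each $m\leq m^*$ there is a path $t_0,\ldots,t_m$ for $\alpha_m$ with $t_m=e$.
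For $m=0$, take $e$ alone.
Given such a path for some $m<m^*$, cut $\pi_m$ at the first configuration in which a counter equals $m$.
By Lemma~\ref{lem_sim}(a), $\cI$ contains its code, in which this counter points to $e$.
For $a=\alpha_{m+1}(0)$, rules \eqref{r_request} and \eqref{r_grow} now give a null $u$ with $\Cons(u,a,t_0),\List(u)\in\cI$.
Since $\alpha_{m+1}(c+1)=\alpha_m(c)$, the sequence $u,t_0,\ldots,t_m$ is a path for $\alpha_{m+1}$.

On the path for $\alpha_{m^*}$, Lemma~\ref{lem_sim}(a) applies to the whole of $\pi_{m^*}$, and \eqref{r_goal} gives $\Goal\in\cI$.
\end{proof}

\section{Establishing Chase Termination}\label{sec_term}

The rules of Figure~\ref{fig_lists} terminate as they are.
An arbitrary database may contain cyclic lists and meaningless configurations.
However, the machine of a list starts at the end that was created last, so on a long enough list it never gets to see them.

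\begin{theorem}\label{theo_term}
The rule set $\cR$ is chase-terminating.
\end{theorem}
\begin{proof}
Suppose that some chase sequence for $\cR$ and a database $\cB$ is infinite.
Let $\cI$ be its result, and let $n$ be the number of old nulls.
Letters are old by Lemma~\ref{lem_shape}(b), and \eqref{r_grow} is applied at most once for each letter and tail.
So each null is the tail of at most $n$ new nulls.
There are infinitely many new nulls, and following tails always leads to an old one.
By K\"onig's Lemma, there are nulls $u_0,u_1,\ldots$ such that each $u_j$ with $j\geq1$ is new, with tail $u_{j-1}$ and some letter $a_j$.

By fairness and rule \eqref{r_brake}, from some step on $\List(a)$ is present for all the finitely many $a$ with $\NEq(a,a)\in\cB$.
After this step, \eqref{r_grow} is not applicable with such a letter $a$, since $u\mapsto a$ satisfies its head.
Dropping an initial part of $u_0,u_1,\ldots$, we may therefore assume that $\NEq(a_j,a_j)\notin\cB$ for all $j\geq1$.

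Let $m=f(n)>n$, and let $\alpha$ be any sequence that begins with $a_m,\ldots,a_1$.
Then $u_m,\ldots,u_0$ is a path for $\alpha$.
Two of the $n+1$ letters $\alpha(0),\ldots,\alpha(n)$ are equal, so $\NEq(\alpha(i),\alpha(j))\notin\cB$ for some $i<j\leq n$.
By Lemma~\ref{lem_tester}(c), all counters stay below $m$ in all runs on $\Tuple{\cB,\alpha}$.
By Lemma~\ref{lem_sim}(b), every fact $\St{q}(u_m,\ldots)\in\cI$ therefore has all its arguments among $u_m,\ldots,u_1$.
These nulls are new, so $\Nil$ holds for none of them, and \eqref{r_request} is never applied with $t\mapsto u_m$.
But the creation of $u_{m+1}$ required the fact $\Cons(a_{m+1},a_{m+1},u_m)$, which is not in $\cB$ and cannot be derived by any other rule.
This is a contradiction.
\end{proof}

\section{Removing Inequality}\label{sec_remove}

It remains to do without the $\NEq$-facts in the input.
The construction for this uses neither the machine nor the details of $\cR$.

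\begin{lemma}\label{lem_remove}
Let $\Query$ be a homomorphism-closed query over $\Sch$.
Let $\Sigma$ be a chase-terminating rule set without predicates of $\Sch^{\neq}$ in its heads, such that for all databases $\cD$ over $\Sch$ we have $\cD\in\Query$ iff $\Sigma,\cD^{\neq}\models\Goal$.
Then the rule set $\Sigma'$ of Figure~\ref{fig_worlds} is chase-terminating and expresses $\Query$.
\end{lemma}

\begin{figure}[t]
\begin{align}
&\to\exists w.\,\Root(w)\wedge\Anc(w,w) \label{w_init}\\
\Root(w)\wedge\pp(\vec x)&\textstyle\to\pp'(w,\vec x)\wedge\bigwedge_{x\in\vec x}\Dom(x) \label{w_load}\\
\Root(r)\wedge\Anc(r,w)\wedge\Dom(a)\wedge\Dom(b)&\to\exists v.\,\Mrg(a,b,w,v)\wedge\Anc(v,v) \label{w_grow}\\
\Mrg(a,b,u,v)\wedge\Anc(v,w)&\to\Mrg(a,b,w,w)\wedge\Anc(u,w) \label{w_anc}\\[2mm]
\Mrg(a,b,w,v)\wedge\pp'(w,\vec x[J\mapsto a])&\to\pp'(v,\vec x[J\mapsto b]) \label{w_merge}\\
\Mrg(a,b,w,v)\wedge\Goal'(v)&\to\NEq'(w,a,b) \label{w_neq}\\
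\Root(w)\wedge\Goal'(w)&\to\Goal \label{w_goal}\\
\Anc(w,w)\wedge\beta^w&\to\exists\vec y.\,\eta^w \label{w_copy}
\end{align}
\caption{The rule set $\Sigma'$. There is one rule \eqref{w_load} for each $\pp\in\Sch$, and one rule \eqref{w_merge} for each $\pp\in\Sch$ and each (possibly empty) set $J$ of its argument positions; $\vec x[J\mapsto a]$ has the variable $a$ at the positions in $J$.
There is one rule \eqref{w_copy} for each rule $\beta\to\exists\vec y.\eta$ of $\Sigma$, where $w$ is a fresh variable and $\varphi^w$ results from $\varphi$ by replacing each atom $\pp(\vec z)$ with $\pp'(w,\vec z)$.}
\label{fig_worlds}
\end{figure}

Each predicate $\pp$ that occurs in $\Sigma$ or in $\Sch^{\neq}\cup\{\Goal\}$ gets a fresh copy $\pp'$ with an additional first argument, which we think of as a world.
The \emph{content} of $w$ in an interpretation $\cI$ is
\[
\cI[w]=\{\pp(\vec a)\mid\pp'(w,\vec a)\in\cI\}.
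\]
The root world receives the database \eqref{w_load}, and each world runs $\Sigma$ on its content \eqref{w_copy}.
A fact $\Mrg(a,b,w,v)$ says that $v$ arises from $w$ by merging $a$ into $b$ \eqref{w_merge}.
Rule \eqref{w_neq} is the principle from the introduction.
Rules \eqref{w_init}, \eqref{w_grow}, and \eqref{w_anc} are the set construction of \citet{KMR19}, applied to pairs of nulls.
A world gets successors only after it has traced its ancestors ($\Anc$) back to the root, and on the way it learns that repeating an earlier merge leads to itself.

The next three lemmas are stated under the assumptions of Lemma~\ref{lem_remove}, and together they prove it.
In the first two, $\cD$ is a database over $\Sch$.

\begin{lemma}\label{lem_wcomplete}
If $\cD\in\Query$, then $\Sigma',\cD\models\Goal$.
\end{lemma}
\begin{proof}
Let $\cI\supseteq\cD$ satisfy $\Sigma'$, and let $r$ be a null with $\Root(r),\Anc(r,r)\in\cI$.
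Call $w$ a \emph{world} if $\Anc(w,w)\in\cI$ and $w$ can be reached from $r$ by zero or more steps from some $u$ to some $v$ along facts $\Mrg(a,b,u,v)\in\cI$.
Using \eqref{w_anc} backwards along these steps, we get $\Anc(r,w)\in\cI$.
So by \eqref{w_load} and \eqref{w_grow}, for each world $w$ and all nulls $a,b$ of $\cD$, there is a world $v$ with $\Mrg(a,b,w,v)\in\cI$.

We claim that if $\cE\in\Query$ uses only nulls of $\cD$, and $w$ is a world with $\cE\subseteq\cI[w]$, then $\Goal\in\cI[w]$.
The proof is by induction on the number of nulls of $\cE$.
Let $a\neq b$ be any nulls of $\cE$, and let $v$ be a world with $\Mrg(a,b,w,v)\in\cI$.
Replacing $a$ by $b$ in $\cE$ gives a database with fewer nulls.
It is in $\Query$ by closure under homomorphisms, and it is contained in $\cI[v]$ by \eqref{w_merge}.
Hence $\Goal\in\cI[v]$ by induction, and $\NEq(a,b)\in\cI[w]$ by \eqref{w_neq}.
This shows $\cE^{\neq}\subseteq\cI[w]$, which is trivially true if $\cE$ has fewer than two nulls.
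Since $\cI[w]$ satisfies $\Sigma$ by \eqref{w_copy}, and $\Sigma,\cE^{\neq}\models\Goal$, the claim follows.

By \eqref{w_load}, the claim applies to $\cE=\cD$ and $w=r$. Rule \eqref{w_goal} then gives $\Goal\in\cI$.
\end{proof}

\begin{lemma}\label{lem_wsound}
If $\cD\notin\Query$, then $\Sigma',\cD\not\models\Goal$.
\end{lemma}
\begin{proof}
Some $\cJ\supseteq\cD^{\neq}$ satisfies $\Sigma$ and does not contain $\Goal$.
We define an interpretation $\cI$ with just two worlds, written $0$ and $1$.
We let $\cI[0]=\cJ$, and we let $\cI[1]$ consist of \emph{all} facts over the predicates that have a copy.
The remaining facts of $\cI$ are those of $\cD$ and, for all nulls $a,b$ of $\cD$,
\begin{gather*}
\Root(0),\quad\Anc(0,0),\quad\Anc(0,1),\quad\Anc(1,1),\quad\Dom(a),\\
\Mrg(a,a,0,0),\quad\Mrg(a,b,1,1),\quad\text{and}\quad\Mrg(a,b,0,1)\ \text{ if }a\neq b.
\end{gather*}
Rules \eqref{w_init}--\eqref{w_grow} hold by construction, and \eqref{w_copy} holds since both contents satisfy $\Sigma$.
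The head of \eqref{w_anc} holds if $w=1$, while $w=0$ forces $u=v=0$ and $a=b$, so that it holds again.
Likewise, the head of \eqref{w_merge} holds if $v=1$, while $v=0$ forces $w=0$ and $a=b$.
The body of \eqref{w_neq} forces $v=1$, so $w=1$ or $a\neq b$, and in either case $\NEq(a,b)\in\cI[w]$.
The body of \eqref{w_goal} has no match.
Thus $\cI$ satisfies $\Sigma'$ and contains $\cD$, but not $\Goal$.
\end{proof}

\begin{lemma}\label{lem_wterm}
The rule set $\Sigma'$ is chase-terminating.
\end{lemma}
\begin{proof}
Consider a chase sequence for $\Sigma'$ and an arbitrary database $\cB$.
Let $K$ consist of the nulls of $\cB$ and those created by \eqref{w_init} or \eqref{w_grow}.
Rule \eqref{w_copy} derives only primed facts, and by assumption none over $\pp'$ with $\pp\in\Sch^{\neq}$.
By induction along the sequence, all facts over unprimed predicates or over $\pp'$ with $\pp\in\Sch^{\neq}$ thus have their arguments in $K$.
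This covers all facts derived by \eqref{w_init}--\eqref{w_goal}.

We first show that $K$ is finite.
Rule \eqref{w_init} is applied at most once, $\Dom$ holds only for nulls of $\cB$, and \eqref{w_grow} is applied at most once for each choice of $a$, $b$, and $w$.
If $K$ is infinite, K\"onig's Lemma therefore gives nulls $w_0,w_1,\ldots$ such that each $w_j$ with $j\geq1$ is created by \eqref{w_grow} with a fact $\Mrg(a_j,b_j,w_{j-1},w_j)$.
Choose $1\leq i\leq m$ with $\Tuple{a_i,b_i}=\Tuple{a_{m+1},b_{m+1}}$, and let $W=\{w_i,\ldots,w_m\}$.

Before $w_{m+1}$ is created, facts $\Root(r)$ and $\Anc(r,w_m)$ must be present.
Here $r\notin W$, as $\Root$ holds for no null created by \eqref{w_grow}.
Consider the first step that adds a fact $\Anc(u,w_m)$ with $u\notin W$.
It applies \eqref{w_anc} to some $\Mrg(a,b,u,v)$ and $\Anc(v,w_m)$, and since it is the first, $v=w_j$ for some $i\leq j\leq m$.
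Only \eqref{w_grow} derives $\Mrg$-facts whose last two arguments differ, so this fact is $\Mrg(a_j,b_j,w_{j-1},w_j)$.
Now $u\notin W$ forces $j=i$.
After this same step, $\Mrg(a_i,b_i,w_m,w_m)$ is therefore present, and so is $\Anc(w_m,w_m)$.
The head of the trigger that creates $w_{m+1}$ is then already satisfied by $v\mapsto w_m$, a contradiction.

Since $K$ is finite, rules \eqref{w_init}--\eqref{w_goal} are applied only finitely often.
So the sequence reaches a database $\cB_1$ after which only \eqref{w_copy} is applied, each time for some $w\in K$ with $\Anc(w,w)\in\cB_1$.
Such a step changes only the content of $w$, and it is applicable exactly if the underlying trigger of $\Sigma$ is applicable to this content.
By fairness, the content of $w$ in the result satisfies $\Sigma$.
The steps for $w$ thus form a chase sequence for $\Sigma$ and the database $\cB_1[w]$.
Each of these finitely many sequences is finite, because $\Sigma$ terminates on every database.
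\end{proof}

We can now derive the theorem of \citet{BCKRT21}.

\begin{theorem}\label{theo_main}
A query is expressed by a chase-terminating set of existential rules if and only if it is decidable and closed under homomorphisms.
\end{theorem}
\begin{proof}
Let $\Query$ be decidable and homomorphism-closed.
No head of $\cR$ uses a predicate of $\Sch^{\neq}$, so by Theorems~\ref{theo_neq} and~\ref{theo_term} we can apply Lemma~\ref{lem_remove} to $\Sigma=\cR$.

Conversely, let a chase-terminating set $\Sigma$ express $\Query$.
By Fact~\ref{fact_chase}, we can decide $\Query$ by computing a chase sequence and looking for $\Goal$ in its result.
Moreover, a homomorphism $\cD\to\cE$ extends to a homomorphism between chase results for $\cD$ and for $\cE$, so $\cD\in\Query$ implies $\cE\in\Query$.
\end{proof}

\section{Discussion and Conclusion}

We have given a short, self-contained proof that the decidable homomorphism-closed queries are exactly those of chase-terminating existential rules.
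It covers all fair orders of rule applications and all databases, and it needs no restriction on the arities in $\Sch$.
It also yields a normal form.
The only rules of $\cR'$ with existential quantifiers are \eqref{w_init}, \eqref{w_grow}, and the copies of \eqref{r_init} and \eqref{r_grow}.
These four rules are the same for all queries, and everything that depends on $\Query$ is Datalog.

The savings come from using closure under homomorphisms twice.
In Lemma~\ref{lem_tester}, it lets the machine match candidates of its own against the database, so that the database never has to be completed or written on a tape.
In Lemma~\ref{lem_wcomplete}, it lets us obtain inequality from the truth of the query on smaller databases, so that no disjunctive guesses are needed.

Our construction makes no attempt at efficiency: it keeps its data in unary counters and creates many lists in every world.
It therefore leaves open the question, raised by \citet{BCKRT21}, of which chase variants can evaluate queries with worst-case optimal complexity.

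\end{document}
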